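# Which losses admit convex surrogates for robust classification? A dichotomy that singles out the reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

Without an adversary, every finite loss has a consistent convex surrogate. We determine which finite losses keep this property under Euclidean perturbations. We consider all measurable classifiers in all dimensions, surrogates that respect orthogonal symmetries of the input, and links from scores to decisions that may be tuned after training. A finite linear feasibility test divides the losses into two classes. In the first, an explicit convex surrogate satisfies a linear excess risk bound, and the optimal robust risk of a sample is given by a minimum cut. In the second, no convex surrogate is consistent, randomized classifiers can beat all deterministic ones, and the optimal robust risk is NP-hard to compute when the loss is rational. With at least three labels, a label-symmetric loss is in the first class exactly when its minimal conditional risk is, up to a constant, a nonnegative combination of those of reject option losses with costs at most 1/2. An unweighted graph distance is in the first class exactly when the graph is a tree.

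## 1 Introduction and Motivation

Classifiers used for high-risk decisions should withstand perturbed inputs and abstain when the evidence is weak [2]. They are trained with surrogate losses, preferably convex ones, so one needs to know when minimizing a surrogate also minimizes the robust target risk. In standard classification, every finite loss has a consistent convex surrogate [3]. Under attack, convex margin losses with the sign rule fail to be calibrated or consistent [4, 5, 6]. The consistent binary margin losses were characterized in [7], with risk bounds in [8]. Convex relaxations nevertheless solve the binary problem when followed by suitable thresholding [9]. With more labels, the optimal robust 0–1 risk has been described through multimarginal transport [10] and conflict hypergraphs [11], and randomization can lower it [10, 11, 12]. Dual formulas for convex losses appear in [13]. Calibration for the adversarial reject option was studied in [14] for linear classifiers and in [1] for generalized linear classifiers. Both papers treat two labels and a rejection cost below 1/2. They rule out natural families of surrogates and leave consistency open.

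The consistency results above fix a target loss and examine candidate surrogates. We ask which target losses have a consistent convex surrogate at all, and answer this for every finite loss, over all measurable classifiers and with a tunable link (Theorem 2.4). The answer gives the loss of [1] a special role. Suppose there are at least three labels and the loss treats them symmetrically. Then a consistent convex surrogate exists only if the loss contains a reject action, and the problem must reduce to a combination of reject option problems with costs at most 1/2 (Theorem 2.5). It was suspected in [15], in the standard setting, that costs above 1/2 are fundamentally harder. Under attack, we show that 1/2 is an exact threshold.

Several ideas come from earlier work. Our criterion is a pairwise variant of the symmetric fractional polymorphisms of valued constraint satisfaction [16, 17]. We adapt the use of cores from that theory, and invoke the dichotomy of [17] in one of our two hardness proofs. The doubling construction comes from half-integral relaxations [18, 19]. Our surrogate for symmetric losses builds on the generalized hinge [20] and its multiclass versions [15].

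## 2 Problem setup and main results

### 2.1 Problem setup

Let $\mathcal X=B_2(0,1)\subset\mathbb R^d$ and $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. For a budget $\gamma>0$, let $B(x)=\{x'\in\mathcal X:\|x-x'\|_2\le\gamma\}$. A *finite loss* is a map $L:\mathcal A\times\mathcal Y\to\mathbb R_{\ge0}$, where $\mathcal A$ is a finite set of actions. For a distribution $P$ on $\mathcal X\times\mathcal Y$ and a Borel classifier $h:\mathcal X\to\mathcal A$, define

$$R_L(h)=\mathbb E_{(x,y)\sim P}\Big[\sup_{x'\in B(x)}L(h(x'),y)\Big],\qquad R_L^\star=\inf_hR_L(h).$$

Such suprema of Borel functions are universally measurable, and integrals refer to completed measures. The minimal conditional risk without an adversary is

$$H_L(p)=\min_{a\in\mathcal A}\sum_yp_yL(a,y),\qquad p\in\Delta(\mathcal Y),$$

where $\Delta$ denotes the probability simplex.

The *reject option loss* $L_c$, for $c\in(0,1]$, has actions $\mathcal Y\cup\{\perp\}$. It charges $0$ for the correct label, $1$ for a wrong label and $c$ for $\perp$. Thus $H_{L_c}(p)=\min(c,1-\max_yp_y)$. For $K=2$, $c<1/2$ and a thresholded score, $R_{L_c}$ is the risk studied in [1].

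A *randomized classifier* is a Borel map $f:\mathcal X\to\Delta(\mathcal A)$. Its risk is $\mathbb E_P\sup_{x'\in B(x)}\mathbb E_{a\sim f(x')}L(a,y)$. We write $R_L^{\rm rand}\le R_L^\star$ for the infimum of this risk.

**Definition 2.1.** *(Convex surrogate)* A convex surrogate consists of a convex Borel set $U$ in a Euclidean space and, for each $d$ and $\gamma$, a loss $\Phi(f,x,y)\in[0,\infty]$ defined for Borel $f:\mathcal X\to U$. It must be universally measurable in $x$ and convex in $f$, and satisfy

$$\Phi(f\circ\sigma,x,y)=\Phi(f,\sigma x,y)\quad\text{for every orthogonal map }\sigma.$$

We write $R_\Phi(f)=\mathbb E_P\Phi(f,x,y)$ and $R_\Phi^\star=\inf_fR_\Phi(f)$.

This includes $\varphi(f(x),y)$ and $\sup_{x'\in B(x)}\varphi(f(x'),y)$ for convex $\varphi$, with any number of scores, and sums of such terms.

**Definition 2.2.** *(Consistency)* A *link* is a Borel map $\tau:U\to\mathcal A$. The surrogate $\Phi$ is consistent for $L$ if, for all $d$, $\gamma$, $P$ and all sequences $(f_n)$,

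$$R_\Phi(f_n)\to R_\Phi^\star\quad\Longrightarrow\quad\inf_\tau R_L(\tau\circ f_n)\to R_L^\star.$$

The link may depend on $P$ and $f_n$, which makes impossibility results stronger. Our positive results need less freedom: the link is drawn once from a law depending only on $L$. The adversary sees this draw, so the deployed classifier is deterministic.

Let $V_y=\{L(a,y):a\in\mathcal A\}$. A vector $\lambda\in\prod_yV_y$ is *achievable* if some action $a$ has $L(a,y)\le\lambda_y$ for all $y$. For labels $i\ne j$, a pair $(\alpha,\beta)\in V_i\times V_j$ is *compatible* if some action $a$ has $L(a,i)\le\alpha$ and $L(a,j)\le\beta$.

**Definition 2.3.** *(Pairwise rounding)* A pairwise rounding of $L$ is a random family $m=(m_y)_y$ of symmetric maps $m_y:V_y\times V_y\to V_y$, non-decreasing in each argument, with two properties.

1. For all $y$ and $\alpha,\beta\in V_y$, we have $\mathbb E\,m_y(\alpha,\beta)\le(\alpha+\beta)/2$.
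2. If $s,t\in\prod_yV_y$ and $(s_i,t_j)$ is compatible for all $i\ne j$, then $m(s,t):=(m_y(s_y,t_y))_y$ is achievable almost surely.

There are finitely many families of maps, so the existence of a pairwise rounding is a finite linear feasibility problem.

### 2.2 Main results

For $f:\mathcal X\to\Delta(\mathcal A)$, define

$$\Phi_L(f,x,y)=\int_0^\infty\sup_{x'\in B(x)}\ \Pr_{a\sim f(x')}\big[L(a,y)>r\big]\,dr.\tag{1}$$

This is a finite weighted sum of suprema of linear functions, hence a convex surrogate.

**Theorem 2.4.** *[Dichotomy] Let $L$ be a finite loss.*

**(A)** *Suppose that $L$ has a pairwise rounding.*

*(i) The surrogate $\Phi=\Phi_L$ is consistent. There is a random link $\tau$, with law depending only on $L$, such that for all $d,\gamma,P,f$,*

$$\mathbb E_\tau R_L(\tau\circ f)-R_L^\star\ \le\ R_\Phi(f)-R_\Phi^\star.\tag{2}$$

*(ii) If $P=\sum_vw_v\delta_{(x_v,y_v)}$ has finite support, then*

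$$R_L^\star=\min\Big\{\sum_vw_v\frac{s_v+t_v}2:\ (s_u,t_v)\text{ is compatible whenever }y_u\ne y_v,\ \|x_u-x_v\|\le2\gamma\Big\},\tag{3}$$

*where $s_v,t_v\in V_{y_v}$. This is a minimum cut problem of polynomial size.*

**(B)** *Suppose that $L$ has no pairwise rounding.*

*(i) No convex surrogate is consistent. More precisely, there are $d$, $\gamma$, $\delta>0$ and a finitely supported $P$ for which every convex surrogate has a minimizing sequence with $R_L(\tau\circ f_n)\ge R_L^\star+\delta$ for all $n$ and all links $\tau$.*

*(ii) For some $d$, $\gamma$ and finitely supported $P$, we have $R_L^{\rm rand}<R_L^\star$.*

*(iii) If $L$ is rational, computing $R_L^\star$ is NP-hard. The input consists of $d$, a rational $\gamma$ and a finitely supported $P$ with rational points and weights.*

Thus, whenever a consistent convex surrogate exists, the optimal risk of a sample depends only on which *pairs* of perturbation sets meet.

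For $K=2$, every loss falls under (A): take $(m_1,m_2)=(\min,\max)$ or $(\max,\min)$ with equal probability. With more labels, the condition is very restrictive. Call $L$ *label-symmetric* if the set of vectors $\{L(a,\cdot):a\in\mathcal A\}$ is invariant under permutations of the labels.

**Theorem 2.5.** *[Characterization of the reject option] Let $K\ge3$ and let $L$ be a finite label-symmetric loss. The following are equivalent.*

*(a) $L$ has a consistent convex surrogate.*

*(b) $R_L^{\rm rand}=R_L^\star$ for all $d$, $\gamma$ and $P$.*

*(c) $L$ has a pairwise rounding.*

*(d) There are an integer $r\ge0$, a constant $b_0\ge0$, weights $b_1,\dots,b_r>0$ and costs $\frac12\ge c_1>\dots>c_r>0$ such that*

$$H_L(p)=b_0+\sum_{i=1}^rb_i\min\big(c_i,\ 1-\max_yp_y\big).\tag{4}$$

*In this case, (2) also holds for the margin-based surrogate*

$$\Phi(f,x,y)=\sup_{x'\in B(x)}\phi\Big(f_y(x')-\max_{k\ne y}f_k(x')\Big),\qquad f:\mathcal X\to\mathbb R^K,\tag{5}$$

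*with an explicit convex, non-increasing, piecewise linear $\phi$. The random link thresholds the gap between the two largest scores.*

The theorem does not assume that $L$ has a reject action. The proof derives one from the pairwise rounding.

**Corollary 2.6.** *Let $K\ge3$. The loss $L_c$ falls under (A) if and only if $c\le1/2$. The following losses fall under (B):*

- *the top-$k$ loss for $1\le k<K$, including the 0–1 loss;*
- *the loss $\mathbb 1_{y\notin a}+\beta|a|$ on prediction sets $a\subseteq\mathcal Y$, for $0<\beta<1/2$.*

The obstruction for $c>1/2$ already appears in the plane. Place equal masses with labels $1,2,3,1,2,3$ on a centered regular hexagon of side $1.5\gamma$. Classifying every second vertex robustly gives risk $1/2$. Convexity yields a minimizing sequence invariant under $x\mapsto-x$, but every classifier with that invariance has risk at least $\min(c,2/3)$.

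The criterion also settles a natural family of structured losses.

**Theorem 2.7.** *[Graph distances] Let $\mathcal A=\mathcal Y$ be the vertex set of a finite connected unweighted graph, and let $L$ be its shortest-path distance. Then $L$ falls under (A) if and only if the graph is a tree.*

Hence the ordinal absolute loss and unweighted hierarchical tree losses have consistent convex surrogates. The Hamming loss on at least two bits and the Kendall distance on at least three items have none.

## 3 Conclusion and Future work

We characterized the finite losses that admit a consistent convex surrogate under Euclidean perturbations, for unrestricted classifiers and tunable links. With at least three symmetric labels, only the problems built from rejection at cost at most 1/2 remain.

The counterexamples in Theorem 2.4 have a dimension depending on $L$, and the hardness result lets the dimension grow. We leave the classification in a fixed dimension open. We also do not address consistency relative to restricted hypothesis sets, such as the generalized linear class of [1].

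## References

[1] *Calibrated surrogate losses for robust classification with a reject option.* Manuscript.

[2] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[3] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[4] H. Bao, C. Scott and M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. *COLT*, 2020.

[5] P. Awasthi, N. Frank, A. Mao, M. Mohri and Y. Zhong. Calibration and consistency of adversarial surrogate losses. *NeurIPS*, 2021.

[6] L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre and J. Atif. Towards consistency in adversarial classification. *NeurIPS*, 2022.

[7] N. Frank and J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023.

[8] N. Frank. Adversarial surrogate risk bounds for binary classification. arXiv:2506.09348.

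[9] L. Bungert, N. García Trillos and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.

[10] N. García Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

[11] S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. *NeurIPS*, 2023.

[12] L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne and Y. Chevaleyre. Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory. *AISTATS*, 2025.

[13] C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969.

[14] V. Shah, T. Chaudhari and N. Manwani. Towards calibrated losses for adversarial robust reject option classification. *ACML*, 2024.

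[15] H. G. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with a reject option. arXiv:1505.04137.

[16] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Comput.*, 2015.

[17] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM*, 2016.

[18] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Math. Programming*, 1975.

[19] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming*, 1993.

[20] P. L. Bartlett and M. H. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.

[21] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.

## A Appendix

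Section A.1 sets up the geometric constructions. Sections A.2 and A.3 prove the two parts of Theorem 2.4. Sections A.4, A.5 and A.6 prove Theorem 2.5, Corollary 2.6 and Theorem 2.7.

### A.1 Preliminary Notation and Constructions

Achievability and compatibility are preserved when values increase. Every pair $(\alpha,\max V_j)$ with $\alpha\in V_i$ is compatible. A vector $\lambda\in\prod_yV_y$ is *pairwise compatible* if $(\lambda_i,\lambda_j)$ is compatible for all $i\ne j$.

**Configurations.** A *configuration* $N$ is a finite set of points $x_v$ in a Euclidean space, at pairwise distances greater than $\sqrt2$, with labels $y_v$ and weights $w_v\ge0$. A *conflict* is a set of points whose closed unit balls have a common point. By orthogonal projection, this notion does not depend on the ambient space.

A vector $\lambda\in\prod_vV_{y_v}$ is *feasible* if each conflict $e$ has an action $a$ with $L(a,y_v)\le\lambda_v$ for all $v\in e$. We say that $a$ *serves* $e$. Let $\operatorname{opt}(N)$ be the minimum of $w\cdot\lambda$ over feasible vectors.

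If the total weight is positive, normalize the weights and scale the space by a factor $\gamma$ small enough that all the balls lie in $\mathcal X$. The worst-case losses of any classifier form a feasible vector. Conversely, a feasible vector gives a Borel classifier: at $x'$, play an action serving the set of points whose balls contain $x'$. Therefore the resulting distribution satisfies

$$R_L^\star=\operatorname{opt}(N)\Big/\sum_vw_v.\tag{6}$$

**Gluing.** Two configurations can be glued at points with the same label. Move these points to the origin, add their weights, and place the configurations in orthogonal subspaces. Two other points from different parts then have squared distance greater than $4$. The result is a configuration whose conflicts are exactly those of its two parts.

**Graphs.** Let $G$ be a graph with $n$ labeled, weighted vertices, in which adjacent vertices have different labels. Put $\epsilon=1/(10n)$. With orthonormal vectors $\mathbf e_v,\mathbf e_e$ indexed by vertices and edges, set

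$$x_v=\sqrt{2\epsilon}\sum_{e\ni v}\mathbf e_e+\sqrt{2+\epsilon-2\epsilon\deg v}\ \mathbf e_v.\tag{7}$$

Squared distances are $4-2\epsilon$ on edges and $4+2\epsilon$ otherwise. The three squared distances between three points of a unit ball sum to at most $9$. Hence the conflicts are the singletons and the edges, and feasibility means compatibility along each edge. We identify $G$ with this configuration.

Let $\widetilde G$ have vertices $(v,0),(v,1)$, each with the label and weight of $v$, and an edge $(u,0)(v,1)$ for every ordered adjacent pair $(u,v)$.

**Essential values.** A value $\alpha\in V_y$ is *essential* if some configuration has a unique minimizer $\lambda$, and $\lambda_v=\alpha$ at a point $v$ with label $y$. We call this configuration a *pin* for $(y,\alpha)$, with root $v$. Let $D_y$ be the set of essential values. A vector is essential if all its entries are.

Every configuration has an essential minimizer. Indeed, its feasible set is finite. A small generic increase of the weights therefore makes the minimizer unique, and that vector also minimizes for the original weights. For the same reason, pins can be given rational weights.

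**Lemma A.1.** *For each $\alpha\in D_y$, there is a configuration with a root of label $y$ and weight zero at which the minimizers take exactly the values $\{\beta\in V_y:\beta\ge\alpha\}$. We call it a floor for $(y,\alpha)$.*

*Proof.* Take a pin with root $v$ and minimizer $\lambda$. Reset its weights to zero, and glue a pin for $(y_u,\lambda_u)$ at each $u\ne v$. These pins can be minimized simultaneously. So the minimizers are exactly the feasible vectors that minimize all of them, and they take the value $\lambda_u$ at each $u\neq v$.

Every root value at least $\alpha$ is then feasible. A smaller feasible value would give a second minimizer of the original pin. $\square$

### A.2 Proof of Theorem 2.4(A)

**Part (i).** For $u\in\Delta(\mathcal A)$ and $\theta\in(0,1)$, let

$$q_y(u,\theta)=\min\big\{\alpha\in V_y:\Pr_{a\sim u}[L(a,y)>\alpha]<\theta\big\}.$$

Set $s_y=q_y(u,\theta)$ and $t_y=q_y(u,1-\theta)$. The events $L(a,i)>s_i$ and $L(a,j)>t_j$ have probabilities summing to less than one, so $(s_i,t_j)$ is compatible. Let $\tau_{m,\theta}(u)$ be the first action, in a fixed order, that achieves $m(s,t)$. This defines a Borel link. Draw $m$ from the pairwise rounding and, independently, $\theta$ uniformly.

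Fix $f$ and $(x,y)$. Let $F(r)$ be the integrand in (1), and put

$$\bar q(\theta)=\min\{\alpha\in V_y:F(\alpha)<\theta\}.$$

Then $q_y(f(x'),\theta)\le\bar q(\theta)$ for every $x'\in B(x)$. Also, $\bar q(\theta)>r$ if and only if $\theta\le F(r)$, so $\int_0^1\bar q=\int_0^\infty F=\Phi_L(f,x,y)$. By monotonicity of $m_y$ and property 1,

$$\mathbb E_{m,\theta}\sup_{x'\in B(x)}L(\tau_{m,\theta}(f(x')),y)\le\mathbb E_{m,\theta}\,m_y\big(\bar q(\theta),\bar q(1-\theta)\big)\le\Phi_L(f,x,y).$$

Integration over $P$ gives $\mathbb E_\tau R_L(\tau\circ f)\le R_{\Phi_L}(f)$. When $f$ takes values in the point masses, (1) is its adversarial loss, so $R_{\Phi_L}^\star\le R_L^\star$. Together these inequalities give (2), and hence consistency.

**Part (ii).** Given $h$, let $s_v=t_v$ be its worst-case loss at $(x_v,y_v)$. If $\|x_u-x_v\|\le2\gamma$, the action played at their midpoint shows that $(s_u,t_v)$ is compatible. Thus the minimum in (3) is at most $R_L^\star$.

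Conversely, let $(s_v,t_v)_v$ satisfy the constraints. For $x'\in\mathcal X$, let $s_y(x')$ be the minimum of $s_v$ over the atoms with $y_v=y$ and $x'\in B(x_v)$, or $\max V_y$ if there are none. Define $t_y(x')$ likewise. Every pair $(s_i(x'),t_j(x'))$ with $i\ne j$ is compatible.

Let $h_m(x')$ be the first action achieving $m(s(x'),t(x'))$. By monotonicity, the worst-case loss of $h_m$ at atom $v$ is at most $m_{y_v}(s_v,t_v)$. Averaging over $m$ proves (3).

For non-maximal $\alpha\in V_{y_v}$, introduce the binary variables $p_{v,\alpha}=\mathbb 1_{s_v>\alpha}$ and $p'_{v,\alpha}=\mathbb 1_{t_v\le\alpha}$. The objective is affine in them. The constraints are:

- $p_{v,\beta}\le p_{v,\alpha}$ and $p'_{v,\alpha}\le p'_{v,\beta}$ for $\alpha<\beta$;
- $p'_{v,\beta}\le p_{u,\alpha}$ for each constrained pair $(u,v)$ and each incompatible $(\alpha,\beta)$.

Minimizing a linear function of binary variables under such inequalities is a closure problem, which reduces to one minimum cut [21]. $\square$

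### A.3 Proof of Theorem 2.4(B)

Consider a Helly condition and a doubling condition:

- **(H)** Every pairwise compatible vector in $\prod_yD_y$ is achievable.
- **(D)** Every labeled weighted graph satisfies $\operatorname{opt}(\widetilde G)\ge2\operatorname{opt}(G)$.

We show that together they yield a pairwise rounding, and that the failure of either gives all three conclusions of (B).

**Lemma A.2.** *If (H) and (D) hold, then $L$ has a pairwise rounding.*

*Proof.* Let $G$ have the vertices $(y,\alpha,\beta)$, with $\alpha\le\beta$ in $V_y$ and label $y$. Join $(i,\alpha,\beta)$ to $(j,\alpha',\beta')$ when $i\ne j$ and both $(\alpha,\beta')$ and $(\beta,\alpha')$ are compatible.

Giving the two copies of $(y,\alpha,\beta)$ the values $\alpha$ and $\beta$ is feasible on $\widetilde G$. Let $z_{(y,\alpha,\beta)}=(\alpha+\beta)/2$. By (D), for every $w\ge0$ there is an essential feasible vector $\lambda$ on $G$ with $w\cdot\lambda\le w\cdot z$. The finite minimax theorem gives a random essential feasible $\lambda$ with $\mathbb E\lambda\le z$ coordinatewise. Define

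$$m_y(\alpha,\beta)=\min\big\{\lambda_{(y,\alpha',\beta')}:\ \alpha'\le\beta',\ \alpha'\ge\min(\alpha,\beta),\ \beta'\ge\max(\alpha,\beta)\big\}.$$

These maps are symmetric and non-decreasing, take essential values, and satisfy property 1.

Let $s,t$ be as in property 2. For $i\ne j$, both $(s_i,t_j)$ and $(t_i,s_j)$ are compatible. Hence so is $(\min(s_i,t_i),\max(s_j,t_j))$, and likewise with $i,j$ exchanged. The vertices attaining the minima that define $m_i(s_i,t_i)$ and $m_j(s_j,t_j)$ are therefore adjacent. So $m(s,t)$ is pairwise compatible, and it is achievable by (H). $\square$

Put $\kappa^2=2+1/K$. A regular simplex with $K$ vertices and side $\kappa$ has squared circumradius $\kappa^2(K-1)/(2K)<1$. It is thus a configuration, and its vertices form a conflict.

Call a triangle-free graph *well placed* if its vertices are Euclidean points, at distance $\kappa$ when adjacent and at least $\sqrt2\,\kappa$ otherwise. Write $\operatorname{vc}(J)$ for the minimum size of a vertex cover of $J$.

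**Lemma A.3.** *Suppose that (H) fails. There are three labels with the following property. For every well-placed graph $J$ properly colored by these labels, and every $M\ge C_L|V(J)|$, there is a configuration $N_M(J)$ such that*

$$\operatorname{opt}(N_M(J))=C_M(J)+\operatorname{vc}(J).\tag{8}$$

*Here $C_L$ depends only on $L$. The constant $C_M(J)$ is a sum of vertex and edge contributions that depend only on their labels, $L$ and $M$.*

*Proof.* **Step 1: three labels.** Choose $\alpha\in\prod_yD_y$ maximal among the pairwise compatible vectors that are not achievable. Let $I=\{y:\alpha_y<\max D_y\}$. We claim that $|I|\ge3$.

Otherwise, $I\subseteq\{i,j\}$ for some $i\ne j$. Take a simplex of side $\kappa$ with one point of each label and zero weights. Glue pins for $(i,\alpha_i)$ and $(j,\alpha_j)$ to it. Since $(\alpha_i,\alpha_j)$ is compatible, both pins can be minimized simultaneously, so every minimizer does this. The restriction of an essential minimizer to the simplex is then achievable and at most $\alpha$. This contradicts the choice of $\alpha$.

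Rename three labels in $I$ as $1,2,3$. For each of them, let $\alpha_y^+$ be the successor of $\alpha_y$ in $D_y$. By maximality, raising any one of these coordinates of $\alpha$ to $\alpha_y^+$ gives an achievable vector.

**Step 2: geometry.** Complete each edge $e=uv$ of $J$ to a regular simplex with one point of each label. If $z_e$ is the midpoint of the edge, the added points have the form $z_e+\xi$, with $\|\xi\|^2=3\kappa^2/4$. Take these offsets in a new orthogonal subspace for each edge.

A vertex $v'\notin e$ is adjacent to at most one endpoint of $e$. The parallelogram identity gives

$$\|x_{v'}-z_e\|^2\ge\tfrac12(\kappa^2+2\kappa^2)-\tfrac14\kappa^2=\tfrac54\kappa^2.$$

Applying the identity to another edge $e'$ gives

$$\|z_{e'}-z_e\|^2\ge\tfrac12\big(\tfrac14\kappa^2+\tfrac54\kappa^2\big)-\tfrac14\kappa^2=\tfrac12\kappa^2.$$

After adding the squared offsets, any two points that share no simplex have squared distance at least $2\kappa^2>4$. Since $J$ is triangle-free, the conflicts of size at least two are exactly the subsets of that size of the simplices.

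**Step 3: weights.** Glue a pin for $(y,\alpha_y)$ at each added point of label $y$. Glue a floor for $(y,\alpha_y)$ at each vertex of $J$ of label $y$. Use one fixed pin and floor per label, and multiply their weights by $M$. Give each vertex of $J$ of label $y$ the weight $1/(\alpha_y^+-\alpha_y)$. This defines $N_M(J)$.

Given a vertex cover, assign $\alpha_y^+$ to its vertices and $\alpha_y$ to all other points from Step 2. By Step 1, this extends to a feasible vector minimizing every pin and floor. Its cost is a constant $C_M(J)$ of the stated form plus the size of the cover.

Failing to minimize a pin or floor costs at least a fixed positive multiple of $M$. The cost on the vertices of $J$ varies by at most a fixed multiple of $|V(J)|$. So for $M\ge C_L|V(J)|$, every minimizer minimizes all pins and floors.

In an essential minimizer, each vertex of $J$ therefore has value $\alpha_y$ or at least $\alpha_y^+$. The vertices of the second kind cover all edges, because $\alpha$ is not achievable. This proves (8). $\square$

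Call $\widetilde N$ a *double cover* of $N$ if it has a distance-preserving involution $\sigma$ without fixed points, whose orbits are identified with the points of $N$, such that:

- both points of an orbit have the label and weight of the corresponding point of $N$;
- each conflict of $N$ is the image of a conflict of $\widetilde N$.

**Lemma A.4.** *If a double cover satisfies $\operatorname{opt}(\widetilde N)<2\operatorname{opt}(N)$, then (B)(i) and (B)(ii) hold.*

*Proof.* Center $\widetilde N$ at its unweighted centroid. Then $\sigma$ preserves inner products, so it extends to an orthogonal involution. The distribution $P$ associated with $\widetilde N$ is invariant under it.

Let $(g_n)$ be a minimizing sequence for any convex surrogate. By invariance and convexity, $f_n=(g_n+g_n\circ\sigma)/2$ is also minimizing. For every link, $\tau\circ f_n$ is $\sigma$-invariant. Its worst-case losses thus define a feasible vector on $N$, and their cost on $\widetilde N$ is at least $2\operatorname{opt}(N)$. By (6), this proves (B)(i).

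Now let $\lambda$ minimize $\widetilde N$. Given a conflict of $N$, choose a conflict $e$ of $\widetilde N$ mapping onto it. Then $\sigma e$ is also a conflict. Mix equally the actions that serve $e$ and $\sigma e$ under $\lambda$.

At each location $x'$, use this mixture for the set of points of $N$ whose balls contain $x'$. The worst-case expected loss at the orbit $\{v,\sigma v\}$ is at most $(\lambda_v+\lambda_{\sigma v})/2$. The total cost is at most $\operatorname{opt}(\widetilde N)/2<\operatorname{opt}(N)$, which proves (B)(ii). $\square$

*Proof of (B)(i) and (B)(ii).* By Lemma A.2, either (D) or (H) fails.

If (D) fails for $G$, apply Lemma A.4 to $G$ and $\widetilde G$. Exchanging the two copies is a graph automorphism, so it preserves the distances in (7).

If (H) fails, let $J$ and $\widetilde J$ be regular polygons of side $\kappa$ with $9$ and $18$ vertices, colored periodically by $1,2,3$. Both are well placed. Use the same large $M$ for both. The half-turn of $\widetilde J$ extends to $N_M(\widetilde J)$ by exchanging the corresponding orthogonal pieces, and makes it a double cover of $N_M(J)$. Since $C_M(\widetilde J)=2C_M(J)$ and $\operatorname{vc}(\widetilde J)=9<10=2\operatorname{vc}(J)$, Lemma A.4 applies. $\square$

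*Proof of (B)(iii).* **Case 1: (H) fails.** We reduce from vertex cover. Given a graph $J_0$, obtain $J$ by inserting four vertices in every edge. Inserting two vertices in an edge raises the cover number by one, so

$$\operatorname{vc}(J)=\operatorname{vc}(J_0)+2|E(J_0)|.$$

Give the original vertices label $1$, and the inserted vertices on each edge the labels $2,3,2,3$. Place an original vertex at $x_u=(3\kappa/\sqrt2)\mathbf e_u$, and the inserted vertices of $e=uv$ at

$$x_u+\tfrac j3(x_v-x_u)+\kappa\,\mathbf e_e,\qquad j=0,1,2,3.$$

Inserted vertices on the same edge are at distance $|j-j'|\kappa$. Those on different edges have squared distance at least $2\kappa^2$. The squared distances from the $j$th one to $x_u$ and $x_v$ are $(1+j^2)\kappa^2$ and $(1+(3-j)^2)\kappa^2$. All remaining squared distances exceed $2\kappa^2$. Hence $J$ is well placed, and (8) recovers $\operatorname{vc}(J_0)$ from a configuration of polynomial size.

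**Case 2: (D) fails.** We use the following result. Let $\Gamma$ be a finite set of nonnegative rational-valued functions on powers of a finite domain. The problem $\mathrm{VCSP}(\Gamma)$ is to minimize a nonnegatively weighted sum of functions from $\Gamma$ applied to tuples of variables. Its *basic linear relaxation* chooses a distribution for each variable and a joint distribution for each term, with matching marginals, and minimizes the expected sum. Thapper and Živný [17] proved that either this relaxation is exact on every instance, or $\mathrm{VCSP}(\Gamma)$ is NP-hard.

Take as domain the pairwise compatible vectors in $\prod_yV_y$, and consider the functions

$$g_{y,n}(\xi^1,\dots,\xi^n)=\max_{k\le n}\xi^k_y.$$

An instance defines a graph with one weighted vertex of label $y$ for each term $g_{y,n}$. Join two terms if they have different labels and share a variable.

The instance and the graph have the same optimum. In one direction, the term values of any assignment are feasible on the graph. In the other, take a feasible $\lambda$. Assign to each variable the vector whose $y$th entry is the least $\lambda_v$ among the terms of label $y$ containing it, or $\max V_y$ if there are none. This vector is pairwise compatible, and each term $v$ has value at most $\lambda_v$.

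Let $G$ violate (D). Delete its isolated vertices, which contribute equally to both sides. Then $G$ arises from an instance with one variable per edge. Let $\Gamma$ consist of the finitely many functions this instance uses.

Let $(s_v,t_v)_v$ minimize $\widetilde G$. For each ordered adjacent pair, choose the loss vector $\xi^{uv}$ of an action witnessing the compatibility of $(s_u,t_v)$. Give the variable $uv$ the equal mixture of $\xi^{uv}$ and $\xi^{vu}$. Give the term $u$ the equal mixture of the tuples $(\xi^{uv})_v$ and $(\xi^{vu})_v$. The marginals match, and these two tuples cost at most $s_u$ and $t_u$.

The relaxation thus has value at most $\operatorname{opt}(\widetilde G)/2<\operatorname{opt}(G)$. By [17], $\mathrm{VCSP}(\Gamma)$ is NP-hard, and therefore so is computing the optimum of the configurations (7).

**Rational coordinates.** In both reductions, every non-conflict has a smallest enclosing ball of radius at least $1+\eta$, for a rational $\eta>0$ with $1/\eta$ polynomially bounded. In (7), one can take $\eta$ of order $1/n$. In Lemma A.3, it depends only on $L$, because finitely many pins and floors are used.

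Use balls of radius $1+\eta/2$, and move each point by at most $\eta/4$ to a rational point. This takes polynomial time and preserves both conflicts and non-conflicts. Scaling into $\mathcal X$ and applying (6) completes the proof. $\square$

### A.4 Proof of Theorem 2.5

By Theorem 2.4(B), each of (a) and (b) implies (c).

**(c) implies (d).** By symmetry, neither $V_y$ nor compatibility depends on the labels. Let $\alpha_a\le\beta_a$ be the two smallest entries of $L(a,\cdot)$, counted with multiplicity, and let $\mu=\min_a(\alpha_a+\beta_a)$. Every achievable vector satisfies $\lambda_i+\lambda_j\ge\mu$ for $i\ne j$.

Choose $a$ attaining $\mu$, and apply the rounding to the constant vectors $s=(\alpha_a,\dots,\alpha_a)$ and $t=(\beta_a,\dots,\beta_a)$. The vector $Z=m(s,t)$ is achievable and $\mathbb EZ_y\le\mu/2$. Hence $Z_i+Z_j=\mu$ almost surely for all $i\ne j$. Since $K\ge3$, every entry of $Z$ equals $\mu/2$. An action achieving $Z$ must have constant loss $\mu/2$. This is the reject action.

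For $q\in[0,1]$, define

$$\psi(q)=\min_a\big[(1-q)\alpha_a+q\beta_a\big].$$

Fix $p$, let $k$ maximize $p_k$, and put $q=1-p_k$. Every action $a$ has expected loss at least $(1-q)\alpha_a+q\beta_a$, so $H_L(p)\ge\psi(q)$.

For the reverse inequality, fix $a$ and let $\lambda$ equal $\alpha_a$ at $k$ and $\beta_a$ elsewhere. It is pairwise compatible by symmetry. Therefore

$$H_L(p)\le\mathbb E\big[p\cdot m(\lambda,\lambda)\big]\le p\cdot\lambda=(1-q)\alpha_a+q\beta_a.$$

Thus $H_L(p)=\psi(1-\max_yp_y)$.

The function $\psi$ is concave and piecewise linear. For $q\ge1/2$, each term in its definition is at least $\mu/2$, and the reject action attains this value. So $\psi$ is constant on $[1/2,1]$. Formula (4) follows by taking $b_0=\psi(0)$, the breakpoints of $\psi$ as the $c_i$, and its drops in slope as the $b_i$.

**(d) implies (a), (b) and the bound for (5).**

*Step 1: the actions.* For $k\in\mathcal Y$ and $0\le j\le r$, put

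$$\lambda^{k,j}_y=b_0+\mathbb 1_{y\ne k}\sum_{1\le i\le j}b_i+\sum_{i>j}b_ic_i.$$

Set $c_{r+1}=0$. By (4), $H_L(p)=p\cdot\lambda^{k,j}$ on a nonempty relatively open subset of the simplex. For $j\ge1$, take $\{c_{j+1}<1-p_k<c_j\}$. For $j=0$, take $\{\max_yp_y<1/2\}$.

Finitely many proper affine subspaces cannot cover such a set. Hence some action $a_{k,j}$ has loss vector exactly $\lambda^{k,j}$.

*Step 2: the surrogate and the link.* Let $\rho_0=0$ and $\rho_i=b_1+\dots+b_i$. Define a continuous function $\phi$ by $\phi(0)=b_0+\sum_{i\ge1}b_ic_i$ and

$$\phi'(t)=\begin{cases}-1,&t<-\rho_r,\\-(1-c_i),&-\rho_i<t<-\rho_{i-1},\\-c_i,&\rho_{i-1}<t<\rho_i,\\0,&t>\rho_r.\end{cases}$$

It is nonnegative and non-increasing. It is convex because $\frac12\ge c_1>\dots>c_r$.

For $\theta\in(0,1)$, let $\rho_i^\theta=\rho_{i-1}+\theta b_i$ and

$$\ell_\theta(t)=b_0+\sum_{i=1}^rb_i\Big[(1-c_i)\mathbb 1_{t<-\rho_i^\theta}+c_i\mathbb 1_{t\le\rho_i^\theta}\Big].$$

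Each bracket has the form of the rejection loss of [1]. The function $\ell_\theta$ is non-increasing. Comparing slopes and values at zero gives $\int_0^1\ell_\theta(t)\,d\theta\le\phi(t)$, with equality for $t\ge-\rho_r$.

Write $g_y(u)=u_y-\max_{k\ne y}u_k$. Given $u\in\mathbb R^K$, let $k$ be its first maximizing index and let $j=\#\{i:g_k(u)>\rho_i^\theta\}$. Set $\tau_\theta(u)=a_{k,j}$.

This action has loss $\ell_\theta(g_k(u))$ on label $k$, and $\ell_\theta(-g_k(u))$ on every other label. Since $g_y(u)\le-g_k(u)$ for $y\ne k$, we obtain

$$L(\tau_\theta(u),y)\le\ell_\theta(g_y(u))\quad\text{for all }y.$$

Let $\underline g=\inf_{x'\in B(x)}g_y(f(x'))$, possibly $-\infty$. The worst-case loss of $\tau_\theta\circ f$ at $(x,y)$ is at most $\ell_\theta(\underline g)$, while (5) equals $\phi(\underline g)$. Integration yields

$$R_L^\star\le\int_0^1R_L(\tau_\theta\circ f)\,d\theta\le R_\Phi(f).\tag{9}$$

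*Step 3: comparison with randomized classifiers.* Let $\lambda$ be the expected loss vector of a mixture of actions, and let $k$ be its first minimizing index. We find $t\ge0$ with $\phi(t)\le\lambda_k$ and $\phi(-t)\le\lambda_y$ for all $y\ne k$.

If $\lambda_k\ge\phi(0)$, take $t=0$. Otherwise, $\lambda_k\ge H_L(\mathbf e_k)=b_0=\phi(\rho_r)$, so a unique $t\in(0,\rho_r]$ has $\phi(t)=\lambda_k$. Suppose $t\in[\rho_{i-1},\rho_i]$. The expression $(1-c_i)\phi(t)+c_i\phi(-t)$ is constant on this interval. Evaluating it at $\rho_i$ gives, for $y\ne k$,

$$\begin{aligned}(1-c_i)\phi(t)+c_i\phi(-t)&=b_0+\sum_{j=1}^rb_j\min(c_j,c_i)\\&=H_L\big((1-c_i)\mathbf e_k+c_i\mathbf e_y\big)\ \le\ (1-c_i)\lambda_k+c_i\lambda_y.\end{aligned}$$

Hence $\phi(-t)\le\lambda_y$.

The score $u=t\mathbf e_k$ is a Borel function of $\lambda$ and satisfies $\phi(g_y(u))\le\lambda_y$ for all $y$. Applying this map pointwise to a randomized classifier shows that $R_\Phi^\star\le R_L^{\rm rand}$. With (9),

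$$R_L^\star\le R_\Phi^\star\le R_L^{\rm rand}\le R_L^\star.$$

This proves (b). Subtracting the common value in (9) gives (2), and hence (a). $\square$

### A.5 Proof of Corollary 2.6

For $c\le1/2$, the function $H_{L_c}$ has the form (4). Any function of that form takes the same value at $(\frac12,\frac12,0,\dots,0)$ and at the uniform distribution. For the remaining losses, these two values are:

| Loss | At $(\frac12,\frac12,0,\dots,0)$ | At the uniform distribution |
|---|---|---|
| $L_c$, $c>1/2$ | $1/2$ | $\min(c,1-1/K)$ |
| 0–1 | $1/2$ | $1-1/K$ |
| Top-$k$, $2\le k<K$ | $0$ | $1-k/K$ |
| Prediction sets, $0<\beta<1/2$ | $2\beta$ | $\min(1,K\beta)$ |

They differ in every row, so Theorem 2.5 applies. $\square$

### A.6 Proof of Theorem 2.7

Here $V_y$ is an interval of integers starting at $0$. A pair $(\alpha,\beta)\in V_i\times V_j$ is compatible exactly when $\alpha+\beta\ge L(i,j)$.

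**Trees have a pairwise rounding.** Choose one of the two proper colorings $\chi:\mathcal Y\to\{0,1\}$ uniformly. Let $m_y(\alpha,\beta)=(\alpha+\beta)/2$ when this is an integer. Otherwise, round to the neighboring integer of parity $\chi(y)$. These maps are symmetric, non-decreasing and unbiased.

Let $s,t$ be as in property 2, and put $z=(s+t)/2$. Then $z_i+z_j\ge L(i,j)$ for $i\ne j$. Rounding changes this sum by at most one and produces an integer. So it can violate the inequality only if equality holds and both entries are rounded down. That is impossible, because the rounded sum then has parity $\chi(i)+\chi(j)\equiv L(i,j)\pmod2$.

Thus the balls of the tree with centers $y$ and radii $m_y(s_y,t_y)$ intersect pairwise. Pairwise intersecting subtrees of a tree have a common vertex, so $m(s,t)$ is achievable.

**Only trees have one.** Let $m$ be a pairwise rounding. Apply it to $s=t=L(z,\cdot)$ for a vertex $z$. Property 1 gives $m_z(0,0)=0$, so the achieving action must be $z$. Therefore $m(s,s)\ge s$, and property 1 forces equality almost surely. It follows that $m_y(\alpha,\alpha)=\alpha$ for all $y$ and $\alpha\in V_y$. In particular, every pairwise compatible vector is achievable.

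For an edge $ij$, let $s$ and $t$ be the coordinatewise minimum and maximum of $L(i,\cdot)$ and $L(j,\cdot)$. They satisfy the hypothesis of property 2, so $m_i(0,1)+m_j(0,1)\ge1$. Property 1 forces equality almost surely. Hence $y\mapsto m_y(0,1)$ is a proper two-coloring, and the graph is bipartite.

Suppose it is not a tree, and fix a root $u$. Every edge joins consecutive distance levels, so some vertex $v$ has two neighbors $v',v''$ closer to $u$. Put $k=L(u,v)\ge2$. Define

$$\lambda_v=\lambda_{v'}=\lambda_{v''}=1,\qquad\lambda_u=k-1,$$

and give all other coordinates their maximal values. This vector is pairwise compatible, so some vertex achieves it. In a triangle-free graph, the only vertex within distance one of $v$, $v'$ and $v''$ is $v$. But $L(v,u)=k>\lambda_u$, a contradiction. $\square$
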